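# Optimal false discovery rate control for dependent data is intractable unless a worst-case lattice problem is easy

Claude

*Autonomous unpublished manuscript*

This paper asks whether the optimal false discovery rate procedure for dependent test statistics can be approximated in polynomial time. The setting is the two-group multivariate normal model with a known correlation matrix, any fixed non-null proportion and any fixed common effect size. It is assumed that polynomial-size circuits cannot approximate the closest vector problem in $n$-dimensional lattices within a factor $n^2$ in the worst case. For every $\epsilon>0$, a class of short-range correlation matrices is given on which the joint oracle has power at least $1-\epsilon$. Their condition numbers are bounded by a constant that depends on $\epsilon$ but not on the number of tests. Under the assumption, no polynomial-time procedure that controls the marginal false discovery rate on this class can guarantee a gain of more than $\epsilon$ over the marginal rule, which ignores the correlations. No conjecture about random instances is used. A corresponding gap follows for Bayesian linear regression with a well-conditioned design.

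**Keywords and phrases:** Closest vector problem, Computational lower bound, Joint oracle rule, Large scale multiple testing, Marginal rule.

## 1. INTRODUCTION

The false discovery rate of Benjamini and Hochberg [4] is the standard error criterion in large-scale testing, and much is known about its control under dependence [5]. Less is known about power. Sun and Cai found the optimal rule for independent statistics [20] and for hypotheses that follow a hidden Markov chain [21]. Xie, Cai, Maris and Li [24] treated correlated noise. Their joint oracle thresholds the posterior probability of each null given all $m$ statistics, and direct evaluation takes order $m2^m$ operations. They therefore proposed a marginal rule, and studied it under short-range dependence as the non-null proportion tends to zero. They left open whether a practical and asymptotically optimal procedure exists once their assumptions are relaxed.

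When the non-null proportion is fixed, the marginal rule can lose much power. Heller and Rosset [14] computed the joint oracle for block and equicorrelated structures. Karmakar, Heller and Rosset [16] recovered part of the loss by conditioning on neighborhoods. As Ghosh and Chakrabarti [10] point out, an exponentially long formula is not itself a lower bound. A testing procedure need only work on typical data, it may err on a small fraction of the hypotheses, and it can exploit a covariance that is banded and well conditioned.

In this paper we show that these advantages do not suffice. Let $\theta_i=0$ if the $i$th null hypothesis is true and $\theta_i=1$ otherwise, and suppose that

$$
X\mid\theta\sim \mathrm N(\mu\theta,\Sigma),\qquad \theta_i\overset{i.i.d.}{\sim}\mathrm{Bernoulli}(p),\qquad i=1,\dots,m. \tag{1}
$$

Here $p\in(0,1)$ and $\mu>0$ are fixed and known, and $\Sigma$ is a known correlation matrix. We turn each instance of the approximate closest vector problem into a short-range $\Sigma$ with bounded condition number. If the target is close to the lattice, the joint oracle nearly coincides with the marginal rule. If it is far, the joint oracle is nearly error free. A procedure that reliably improves on the marginal rule in the second case would therefore solve the lattice problem.

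Model (1) also describes the least squares estimate in a regression with Gram matrix $\Sigma^{-1}$, and the closest lower bounds come from that setting. Verdú [22] proved that exact maximum likelihood is NP-hard for worst-case data. Zhang, Wainwright and Jordan [25] obtained a gap in prediction risk for an ill-conditioned design and worst-case coefficients. Gupte, Vafa and Vaikuntanathan [13] reduced lattice problems to sparse regression. In their identifiable instances the conditioning of the design is inherited from the lattice basis, while their result for isotropic designs concerns the unidentifiable regime. For Gaussian random designs, barriers are known for particular classes of algorithms [7, 9]. In our result the coefficients are i.i.d., the noise level and condition number are constants, all efficient procedures are covered, and the assumption concerns only the worst case.

The proof has two parts. The first implements the distance test of Goldreich and Goldwasser [11], which needs exact arithmetic on large integers, with sparse measurements of constant accuracy. The second places a system at a phase transition, so that the outcome of this test governs almost all hypotheses.

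## 2. LIMITS OF EFFICIENT PROCEDURES FOR MULTIVARIATE NORMAL DATA

For a possibly randomized rule $\delta\in\{0,1\}^m$, define the marginal false discovery rate and the power by

$$
\mathrm{mFDR}(\delta)=\frac{\sum_iE\{\delta_i(1-\theta_i)\}}{\sum_iE(\delta_i)},\qquad 
\Pi(\delta)=\frac1{mp}\sum_iE(\delta_i\theta_i),
$$

with $0/0=0$. Fix $\alpha\in(0,1-p)$; at larger levels one may reject everything. Let $\Pi_{\rm OR}(\Sigma)$ be the supremum of the power over rules with $\mathrm{mFDR}\le\alpha$. The joint and marginal oracle statistics of [24] are

$$
T_{{\rm OR},i}=\mathrm{pr}(\theta_i=0\mid X),\qquad T_{{\rm MG},i}=\mathrm{pr}(\theta_i=0\mid X_i).
$$

The variable $T_{{\rm MG},i}$ has a positive density on $(0,1)$ and mean $1-p$. Hence there is a $\lambda\in(\alpha,1)$ for which the marginal rule $\delta_i=\mathrm I(T_{{\rm MG},i}<\lambda)$ has mFDR exactly $\alpha$. Neither $\lambda$ nor the power $\Pi_{\rm MG}$ of this rule depends on $m$ or $\Sigma$.

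Let $\mathcal C_m(b,\kappa)$ be the set of $m\times m$ correlation matrices with eigenvalues in $[\kappa,1/\kappa]$ and with $\Sigma_{ij}=0$ for $|i-j|\ge b$. With $b=m^\tau$, $0<\tau<1$, the model satisfies Assumptions (B), (C) and (D) of [24]. Only their Assumption (A), that $p\to0$, is dropped.

A procedure is *efficient* if it is computed by randomized Boolean circuits of size polynomial in $m$, which read $X$ and $\Sigma$ to polynomially many digits. This includes all polynomial-time algorithms.

An *instance* of the closest vector problem consists of a nonsingular $B\in\mathbb Z^{n\times n}$, a target $z\in\mathbb Z^n$ and a positive integer $d$. Its length in bits is denoted by $\ell$. It is *close* if the Euclidean distance from $z$ to $B\mathbb Z^n$ is at most $d$, and *far* if that distance exceeds $n^2d$. We use one of two assumptions.

**(L)** No circuits of size polynomial in $\ell$ distinguish all close instances from all far instances.

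**(L′)** For some $\sigma>0$, no circuits of size $O(2^{\ell^\sigma})$ do so.

The problem is at least as hard as approximating the length of a shortest lattice vector within the same factor [12]. The hardness of polynomial-factor approximations of this kind is the foundation of lattice cryptography [18].

**Theorem 1.** *Fix $p$, $\mu$, $\alpha$ and $\epsilon\in(0,1)$. There is a $\kappa>0$ with the following property. Suppose that (L) holds and $b_m=m^\tau$ for some $\tau\in(0,1)$, or that (L′) holds and $b_m=(\log m)^C$ for a sufficiently large constant $C$. Then*

$$
\mathcal H_m=\{\Sigma\in\mathcal C_m(b_m,\kappa):\Pi_{\rm OR}(\Sigma)\ge1-\epsilon\}
$$

*is nonempty for large $m$, and every efficient procedure with $\limsup_m\sup_{\Sigma\in\mathcal H_m}\mathrm{mFDR}(\delta)\le\alpha$ satisfies*

$$
\liminf_{m\to\infty}\ \inf_{\Sigma\in\mathcal H_m}\Pi(\delta)\le\Pi_{\rm MG}+\epsilon .
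$$

Up to $\epsilon$, this is the largest possible gap, since the marginal rule attains $\Pi_{\rm MG}$ for every $\Sigma$. For weak signals $\Pi_{\rm MG}$ is near zero. The oracle then finds almost all non-nulls, while an efficient procedure can guarantee almost none. The theorem also gives the marginal rule a justification at fixed $p$: it is within $\epsilon$ of maximin among efficient procedures, even on the matrices where dependence is most informative.

Theorem 1 rests on the following reduction, which is unconditional.

**Theorem 2.** *Fix $p$, $\mu$ and $\epsilon\in(0,1)$. There are positive constants $\kappa,c,n_0,b_0$ such that, for integers $b\ge b_0$ and $m\ge b^2$, every instance with $n\ge n_0$ and $\ell\le b^c$ can be mapped to a matrix $\Sigma\in\mathcal C_m(b,\kappa)$ satisfying*

$$
\frac1m\sum_iE|T_{{\rm OR},i}-T_{{\rm MG},i}|\le\epsilon\quad\text{if the instance is close,} \tag{2}
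$$

$$
\frac1m\sum_iE|T_{{\rm OR},i}-(1-\theta_i)|\le\epsilon\quad\text{if the instance is far.} \tag{3}
$$

*The matrix $\Sigma$ and a factorization $\Sigma=\Phi\Phi^{\rm T}$ are computed from the instance by circuits of size polynomial in $m$ and the number of digits requested.*

Thus, under (L), it is hard even to tell from $\Sigma$ whether the correlations are nearly useless or nearly decisive. The reduction also applies to estimation in linear regression.

**Corollary 1.** *Assume (L), and fix $p$, $\mu$ and $\tau,\epsilon\in(0,1)$. There is a $\kappa>0$ such that, for every efficient estimator $\hat\theta$ and infinitely many $m$, some $\Sigma\in\mathcal C_m(m^\tau,\kappa)$ satisfies*

$$
\frac1mE\|E(\theta\mid X)-\theta\|^2\le\epsilon,\qquad
\frac1mE\|\hat\theta-\theta\|^2\ge E\{\mathrm{var}(\theta_1\mid X_1)\}-\epsilon .
$$

## 3. CONSTRUCTION OF THE CORRELATION MATRIX

### 3.1 Linear measurements from correlated noise

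We use two kinds of coordinates. A *base* coordinate has statistic $U_i=\mu\theta_i+\xi_i$, where the $\xi_i$ are independent standard normal. A *probe* is specified by a unit vector $a$ on the base coordinates and a noise level $s\in(0,1]$. It has its own indicator $\theta^*$ and the statistic

$$
X^*=\mu\theta^*+\frac{\langle a,\xi\rangle+sZ}{\sqrt{1+s^2}},
$$

where $Z$ is a new standard normal variable. Every noise term has variance one, so any such system is a case of model (1). Given $U$, observing $X^*$ is equivalent to observing the *reading*

$$
Y=\frac{\langle a,U\rangle-\sqrt{1+s^2}\,X^*}{\mu}=\langle a,\theta\rangle-\sqrt{1+s^2}\,\theta^*-\frac s\mu Z. \tag{4}
$$

Given the base indicators, the $U_i$ and the readings are all independent.

### 3.2 A system at its phase transition

A *channel* is a pair of laws $(P_0,P_1)$. Sending $\theta_i$ through it produces an output $W_i\sim P_{\theta_i}$, conditionally independent of everything else. Write TV for total variation distance. In the next system, information about a vanishing fraction of the indicators decides whether the rest can be recovered.

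**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $\eta,s_1>0$ such that the following holds for all large $w$. There is a system with $w$ base coordinates and at most $\epsilon w$ probes, whose common noise level lies in $[s_1,1]$ and whose matrix of directions has operator norm at most 3. There is also a set $S$ of $\lceil w^{2/3}\rceil$ base coordinates. If the $\theta_i$, $i\in S$, are sent through any channel, then the vector $\theta$ of base indicators satisfies:*

*(a) if $\mathrm{TV}(P_0,P_1)\le\eta$, then $E\|E(\theta\mid U,Y,W)-E(\theta\mid U)\|^2\le\epsilon w$;*

*(b) if $\mathrm{TV}(P_0,P_1)\ge1-\eta$, then some $\hat\theta(U,Y,W)\in\{0,1\}^w$ has $E\|\hat\theta-\theta\|_1\le\epsilon w$.*

The first moment calculation in the proof is related to the all-or-nothing phenomenon in sparse regression [9, 17]. We do not locate the transition. We reach it by continuity and control its width by the blowing-up method of [1].

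### 3.3 A channel that encodes a lattice problem

Goldreich and Goldwasser [11] considered revealing $uz$ plus a short random vector modulo the lattice, where $u\in\{0,1\}$. This hides $u$ when $z$ is close and determines $u$ when $z$ is far. The next theorem produces the same effect with sparse probes at a constant noise level.

**Theorem 4.** *For every $\eta>0$ there are constants $s_2\in(0,1]$, $n_0$ and $c_0$ with the following property. From an instance with $n\ge n_0$ one can build, in polynomial time, a system consisting of a base coordinate $o$ and at most $\ell^{c_0}$ other coordinates. Its probes have noise level $s_2$, and their directions are normalized $\{0,\pm1\}$-vectors with supports of bounded size. Each base coordinate lies in at most four supports. Let $P_u$ be the joint law, given $\theta_o=u$, of the readings and the base statistics other than $U_o$. Then*

$$
\mathrm{TV}(P_0,P_1)\le\eta\ \text{ if the instance is close},\qquad 
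\mathrm{TV}(P_0,P_1)\ge1-\eta\ \text{ if it is far}.
$$

Two requirements conflict here. Each reading is misleading with constant probability, so the far case needs redundancy. Each base statistic reveals a constant amount of information, so redundancy threatens to expose $u$ in the close case. We alternate two operations. One triplicates a computation, in the tradition of von Neumann [23]. The other gives it many parallel routes, so that a change along a random route cannot be detected.

The networks we use are integer versions of the normal graphs of Forney [8]. The detection bound uses the overlap of two random routes, as in [3]. Bounded-degree encodings of linear maps modulo two appear in [2].

## 4. DEPENDENCE OF LOGARITHMIC RANGE

Under (L′), Theorem 1 applies to a range that is a power of $\log m$. At range $O(\log m)$ the oracle statistics can be computed efficiently. This follows by adapting the cut-width argument of [6].

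**Proposition 1.** *For $\Sigma\in\mathcal C_m(b,\kappa)$ and any observation $x$, Gibbs sampling gives all $T_{{\rm OR},i}$ within $1/m$, with probability at least $1-1/m$. The number of arithmetic operations is at most $\exp(\mu^2b/\kappa^3)$ times a polynomial in $m$ and $\|x\|_\infty$.*

## 5. DISCUSSION

Under (L), the question raised in [24] has a negative answer at every fixed non-null proportion. Short-range dependence and bounded eigenvalues do not suffice for a procedure that is both efficient and asymptotically optimal, even when all parameters are known. Guarantees of optimality must use more structure, such as the logarithmic range of Section 4.

The result has several limitations. The matrices are designed for the proof and are tuned to a phase transition, so nothing is claimed about those met in a particular application. The constant $\kappa$ is very small and depends on $p$, $\mu$, $\alpha$ and $\epsilon$. The alternative is a point mass. This rules out procedures that claim optimality for all alternatives, but it does not give the size of the gap for a continuous one. The system of Theorem 3 is only shown to exist, which is why (L) is stated for circuits. It would be useful to know how the attainable power varies with $\kappa$, and which power of $\log m$ marks the onset of hardness.

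## APPENDIX A. PROOFS

Constants may depend on $p$, $\mu$ and the accuracy parameters, but never on the instance. Logarithms are natural.

*Proof of Theorem 1.* Define the gain of a rule by

$$
G(\delta)=\frac1m\sum_iE\{\delta_i(\lambda-1+\theta_i)\}=\frac1m\sum_iE\{\delta_i(\lambda-T_{{\rm OR},i})\}.
$$

Let $V=m^{-1}\sum_iE\{\delta_i(1-\theta_i)\}$. Then $G=\lambda p\Pi-(1-\lambda)V$, and $\mathrm{mFDR}\le\alpha$ means $V\le\alpha p\Pi/(1-\alpha)$. A rule of level $\alpha+o(1)$ therefore has

$$
G\ge\gamma\Pi-o(1),\qquad \gamma=p(\lambda-\alpha)/(1-\alpha)\in(0,p).
$$

The marginal rule has level exactly $\alpha$, so $E(\lambda-T_{{\rm MG},1})_+=\gamma\Pi_{\rm MG}$.

Apply Theorem 2 with accuracy $\epsilon'=\min(\gamma\epsilon/3,\alpha p/4)$. For a close instance, (2) shows that every rule satisfies

$$
G\le\frac1m\sum_iE(\lambda-T_{{\rm OR},i})_+\le\gamma\Pi_{\rm MG}+\gamma\epsilon/3. \tag{5}
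$$

For a far instance, (3) shows that the rule $\mathrm I(T_{{\rm OR},i}<1/2)$ makes at most $2\epsilon'm$ errors in expectation. Its power is at least $1-\epsilon$, and its mFDR is at most $2\epsilon'/(p-2\epsilon')\le\alpha$. Hence $\Sigma\in\mathcal H_m$ whenever $b\le b_m$. Taking one fixed far instance shows that $\mathcal H_m$ is nonempty for large $m$.

Suppose that an efficient procedure violates the conclusion. Given a large $\ell$, put $b=\lceil\ell^{1/c}\rceil$ and take the least $m\ge b^2$ with $b_m\ge b$. On every far instance the procedure has gain at least $\gamma\Pi_{\rm MG}+\gamma\epsilon-o(1)$. On every close instance it obeys (5).

The gain is the mean of a bounded variable that can be simulated by drawing $(\theta,X)$ from (1) and running the procedure. Each $X_i$ has a bounded density and Gaussian tails. A simulation with polynomially many extra digits therefore reproduces the rounded input up to $o(1)$ in total variation. By Hoeffding's inequality, $O(\ell)$ repetitions distinguish close from far with error probability below $2^{-\ell}$. Some fixed choice of the random bits then works for all instances of length $\ell$. Instances with $n<n_0$ are solvable in polynomial time [15].

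The resulting circuits have size polynomial in $m$. If $b_m=m^\tau$, this is polynomial in $\ell$, contrary to (L). If $b_m=(\log m)^C$, the size is $\exp\{O(\ell^{1/(cC)})\}$, contrary to (L′) when $C>1/(c\sigma)$. □

*Proof of Corollary 1.* Apply Theorem 2 with accuracy $\epsilon/3$. The Bayes risk per coordinate is $m^{-1}\sum_iE\{T_{{\rm OR},i}(1-T_{{\rm OR},i})\}$. It is at most $\epsilon/3$ for a far instance, and at least $E\{\mathrm{var}(\theta_1\mid X_1)\}-\epsilon/3$ for a close one. If an estimator violated the conclusion, clip it to $[0,1]^m$. Its risk would separate the two cases by $2\epsilon/3$, and simulation as above would contradict (L). □

*Proof of Theorem 2.* Put $\epsilon_1=\epsilon^2/25$ and $w=\lfloor b/(1+2\epsilon_1)\rfloor$. Take the system of Theorem 3 with accuracy $\epsilon_1$, and call its $w$ base coordinates *main*. For each $i\in S$, attach a separate copy of the system of Theorem 4, with $i$ in the role of $o$ and with the $\eta$ of Theorem 3.

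Let $c=1/(4c_0)$. The copies add at most $\lceil w^{2/3}\rceil b^{1/4}\le\epsilon_1w$ coordinates for large $b$. Pad with independent coordinates to obtain a block of size $b$. Use $\lfloor m/b\rfloor$ independent blocks and pad again to size $m$. For large $b$, at most $3\epsilon_1m$ coordinates are not main.

The directions of the probes from Theorem 4 form a matrix of norm at most 2, because

$$
\sum_a\langle a,x\rangle^2\le\sum_a\sum_{i\in\mathrm{supp}(a)}x_i^2\le4\|x\|^2.
$$

The matrix of all directions thus has norm at most 5. Let $\Phi$ be the linear map from the variables $(\xi,Z)$ to the noise vector, and let $s_*=\min(s_1,s_2)$. Then $\|\Phi\|\le7$, and solving for $Z$ gives $\|\Phi^{-1}\|\le8/s_*$. Hence $\Sigma=\Phi\Phi^{\rm T}\in\mathcal C_m(b,\kappa)$ with $\kappa=s_*^2/64$.

The system of Theorem 3 does not depend on the instance and is built into the circuit. The entries of $\Phi$ and $\Sigma$ come from a polynomially long list of numbers that does not depend on the instance either. Their digits can be built in as well.

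By (4), the data of a block are equivalent to $(U,Y,W)$ in Theorem 3, with the channel of Theorem 4, together with independent padding. For a close instance, part (a) and the Cauchy–Schwarz inequality bound the left side of (2) by $\sqrt{\epsilon_1}+3\epsilon_1\le\epsilon$. For a far instance, note that

$$
E|T_{{\rm OR},i}-(1-\theta_i)|=2E\{T_{{\rm OR},i}(1-T_{{\rm OR},i})\}\le2\,\mathrm{pr}(\hat\theta_i\ne\theta_i).
$$

Part (b) then bounds the left side of (3) by $5\epsilon_1\le\epsilon$. □

*Proof of Theorem 3.* Let $q=E(\theta\mid U)$, and let $Q$ be the law of $\theta$ given $U$, which is a product law. Let $h\in(0,\log2)$ be the conditional entropy of $\theta_1$ given $U_1$, and let $H_2$ be the binary entropy function.

Choose positive constants in the following order: $\beta\le\epsilon/6$ with $\zeta=\beta^2/2<h$; then $r\le\beta$ with $H_2(2r)\le\zeta/2$; then a sufficiently small $\rho\le\epsilon$. Put

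$$
\eta=r^2/2,\quad k=\lfloor\rho w\rfloor,\quad M=\lceil w^{2/3}\rceil,\quad s_0=e^{-(h-\zeta)/\rho},\quad s_1=e^{-1/\rho}.
$$

All $o(\cdot)$ terms below are uniform over $s\in[s_1,s_0]$.

*Step 1: the directions.* Let $A$ have $k$ independent rows, uniform on the unit sphere of $\mathbb R^w$. Call $\theta'\in\{0,1\}^w$ an *$s$-rival* of $\theta$ if

$$
\|\theta'-\theta\|_1>rw,\qquad \mathrm{dist}\big(A(\theta'-\theta),\{0,\pm1\}^k\big)\le(2+4/\mu)s\sqrt k .
$$

When the first condition holds, each coordinate of $A(\theta'-\theta)$ has density at most $r^{-1/2}$. A ball of radius $R\sqrt k$ in $\mathbb R^k$ has volume at most $(R\sqrt{2\pi e})^k$. So a fixed $\theta'$ is an $s$-rival with probability at most $(c_1s/\sqrt r)^k$, where $c_1$ depends only on $\mu$. For small $\rho$ this is at most $s^ke^{\zeta w/4}$. The expected number of $s_1$-rivals is then $O(2^we^{-w+\zeta w/4})=o(1)$.

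Next define

$$
\mathcal B=\{\theta':Q(\theta')\ge e^{-(h+\zeta)w},\ \langle\theta-q,\theta'-q\rangle>\beta w\}.
$$

Hoeffding's inequality gives $Q(\mathcal B)\le e^{-4\zeta w}$, so $|\mathcal B|\le e^{(h-3\zeta)w}$. Since $\mathcal B$ is independent of $A$, the expected number of $s_0$-rivals in $\mathcal B$ is $O(e^{-2\zeta w+\zeta w/4})=o(1)$.

The standard bound on the norm of a Gaussian matrix gives $\|A\|\le3$ with probability $1-o(1)$. We can therefore fix an $A$ with $\|A\|\le3$ such that, with probability $1-o(1)$ over $(\theta,U)$, there is no $s_1$-rival and $\mathcal B$ contains no $s_0$-rival.

*Step 2: a posterior dichotomy.* Use probes with directions $A$ and noise level $s$. Let $S$ be a uniformly random set of size $M$, and let $L$ keep each element of $S$ independently with probability $\eta$. Write $\mathcal D=(U,Y,S,L,\theta_L)$. Draw $\theta'$ from the posterior given $\mathcal D$, and set

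$$
\psi(s)=\mathrm{pr}(\|\theta'-\theta\|_1\le rw).
$$

The likelihoods are continuous in $s$, pointwise and in $L^1$, so $\psi$ is continuous.

The pair $(\theta',\mathcal D)$ has the same law as $(\theta,\mathcal D)$. By (4), with probability $1-o(1)$ both $A\theta-Y$ and $A\theta'-Y$ lie within $(1+2/\mu)s\sqrt k$ of $\{0,1\}^k$. In that case $\theta'$ is within $rw$ of $\theta$ or is an $s$-rival. Step 1 gives $\psi(s_1)=1-o(1)$.

By the law of large numbers, $Q(\theta')\ge e^{-(h+\zeta)w}$ with probability $1-o(1)$. Every $s$-rival is an $s_0$-rival, so Step 1 also gives

$$
E\|E(\theta\mid\mathcal D)-q\|^2=E\langle\theta-q,\theta'-q\rangle\le\{\beta+\psi(s)+o(1)\}w. \tag{6}
$$

*Step 3: a short list.* Suppose that $\psi(s)\ge\beta$. We construct a list $\mathcal L(U,Y)\subset\{0,1\}^w$ of size at most $e^{3\eta M}$ that, with probability $1-o(1)$, contains a vector within $2rw$ of $\theta$.

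Replace $(U,Y)$ by a uniform point of its cell in the grid of mesh $w^{-2}$. The noise variances are bounded below, so this changes its joint law with $\theta$ by $O(1/w)$ in total variation. Also $|L|\le2\eta M$ with probability $1-o(1)$. By averaging, we can fix a set $L_0$ of size at most $2\eta M$ and all auxiliary randomness so that the following holds. A deterministic function $g$ of the grid cell and $\theta_{L_0}$ is within $rw$ of $\theta$ with probability at least $\beta/2$.

Let $\mathcal A$ be the event that this happens and $\|(U,Y)\|_\infty\le w$. It has probability at least $\beta/3$, and it depends on the at most $4w$ independent variables $(\theta,\xi,\theta^*,Z)$. Apply the bounded differences inequality to the Hamming distance from $\mathcal A$. With probability $1-o(1)$, the outcome can be moved into $\mathcal A$ by changing at most $\sqrt w\log w$ variables.

Given $(U,Y)$, the grid cell of the changed outcome is determined by two descriptions. The first gives the positions and signs of the changes in $(\theta,\theta^*)$. The second gives the positions and new grid values of the coordinates whose Gaussian noise changed. There are $\exp\{O(\sqrt w\log^2w)\}=e^{o(M)}$ possibilities. Evaluate $g$ at each of them and at all $2^{|L_0|}$ values of its second argument. The outputs form the required list.

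*Step 4: the noise level.* Suppose that $\psi(s_0)\ge\beta$. At $s=s_0$, Step 3 and Fano's inequality give

$$
H(\theta\mid U,Y)\le H_2(2r)w+o(w)\le\zeta w/2+o(w).
$$

On the other hand, $U$ and $Y$ are independent given $\theta$, and each coordinate of $A\theta$ has variance at most one. The capacity bound for the Gaussian channel gives, for small $\rho$,

$$
I(\theta;Y\mid U)\le I(\theta;Y)\le\frac k2\log(1+\mu^2/s_0^2)\le(h-3\zeta/4)w.
$$

Thus $H(\theta\mid U,Y)\ge3\zeta w/4$, a contradiction for large $w$. Hence $\psi(s_0)<\beta$, and we can fix $s\in[s_1,s_0]$ with $\psi(s)=\beta$.

*Step 5: the set $S$.* Call $S$ *representative* if, for every member of $\mathcal L$, its rate of disagreement with $\theta$ on $S$ is within $r$ of its overall rate. The random set $S$ is independent of $(\theta,\mathcal L)$. By Hoeffding's inequality for sampling without replacement, it fails to be representative with probability at most $2e^{3\eta M-2r^2M}=o(1)$.

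By Markov's inequality we can now fix $S$ so that it is representative with probability $1-o(1)$, and so that the left side of (6), given $S$, is at most $4\beta w$.

If $\mathrm{TV}(P_0,P_1)\le\eta$, then $P_u=(1-\eta)P+\eta P_u'$ for some laws $P,P_0',P_1'$. Hence $W$ can be generated from $(L,\theta_L)$, and (a) follows by Jensen's inequality.

If $\mathrm{TV}(P_0,P_1)\ge1-\eta$, then $W$ yields an estimate of $\theta_S$ that has at most $2\eta M$ errors with probability $1-o(1)$. Choose the member of $\mathcal L$ closest to this estimate on $S$. With probability $1-o(1)$, some member disagrees with $\theta$ on $S$ at rate at most $3r$. The chosen member then has rate at most $3r+4\eta\le4r$ on $S$, and at most $5r$ overall. This proves (b). □

The proof of Theorem 4 uses some terminology and a lemma. A *network* is a finite directed multigraph without loops. Each node constrains the integers placed on its edges, according to its type:

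- At an *equality* node, all incident values agree.
- At a *junction*, the incoming and outgoing values have the same sum.
- A *terminal* has degree one and no constraint. Its value is that of its edge.

A *flow* is an assignment of integers to the edges that satisfies every constraint. Let $l_0=\lfloor\log_2d\rfloor$, and put $N_l=n(l_0+1-l)^2$ for $0\le l\le l_0$. Then

$$
\sum_l n/N_l\le2,\qquad \sum_l2^lN_l\le12nd. \tag{7}
$$

**Lemma 1.** *From an instance one can build in polynomial time a network $\mathcal N_0$ with degrees at most 3, and with terminals $o$ and $t_{ilj}$ ($1\le i\le n$, $0\le l\le l_0$, $1\le j\le N_l$), such that:*

*(i) every flow $f$ satisfies $f(o)z-y\in B\mathbb Z^n$, where $y_i=\sum_{l,j}2^lf(t_{ilj})$;*

*(ii) if the instance is close and one index $j$ is chosen for each $(i,l)$, then there is a flow with values in $[-3,3]$ that has $f(o)=1$ and vanishes at all unchosen $t_{ilj}$.*

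*Proof of Lemma 1.* Consider the system $uz=Bx+y$. Write

$$
x_i=\sum_l2^l(x^+_{il}-x^-_{il}),\qquad y_i=\sum_{l\le l_0}2^l(y^+_{il}-y^-_{il}).
$$

By Cramer's rule, polynomially many binary digits suffice for every $x$ with $\|z-Bx\|\le d$. After negative terms are moved across, each row equates two sums, and each term is a positive integer times an unknown. When that unknown is 0 or 1, each binary digit of the term is either zero or the unknown itself.

Form both sums by binary addition, with enough places to prevent overflow. Each place of each addition introduces new unknowns $v_3$ and $c'$ through an equation $v_1+v_2+c=v_3+2c'$, and the first and last carries are set to zero. Equate the digits of the two results. Multiplying by powers of two and adding shows that every integer solution, binary or not, satisfies the original row. A close instance has a binary solution with $u=1$. Finally add the equations $y^+_{il}-y^-_{il}=\sum_jt_{ilj}$.

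Represent each unknown by a path of equality nodes and each equation by a path of junctions. Join them by one edge per occurrence, or two for a coefficient 2, directed according to sign. Attach the terminals to the paths of $u$ and the $t_{ilj}$. Flows then correspond to integer solutions. In (ii), the values along a path of junctions are partial sums of one equation, and these are at most 3 in absolute value. □

*Proof of Theorem 4. Step 1: two operations on networks.* A *star* for a node $v$ consists of a center, of the same type as $v$, joined to one *port* for each edge at $v$. Both operations replace each terminal by one star, whose center is that terminal, and every other node by several stars. For each old edge $e$ from $v$ to $v'$, every $e$-port of $v$ is joined to every $e$-port of $v'$. All new edges belonging to $e$, including those between centers and $e$-ports, are directed from the $v$ side to the $v'$ side.

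- *Dilution* uses 300 stars, and its ports are junctions.
- *Triplication* uses 3 stars, and its ports are equality nodes.

Obtain $\mathcal N_{j+1}$ from $\mathcal N_j$ by a dilution followed by a triplication. Stop at the least $J\ge1$ with $2^J\ge|\mathcal N_0|$, where $|\cdot|$ counts nodes. Equality nodes always have degree at most 4, and junctions have degree at most $D=301$. Each round multiplies the size by at most an absolute constant, so $\mathcal N_J$ has polynomial size.

*Step 2: the statistical system.* For a node $v\ne o$ of $\mathcal N_J$, let $\Lambda_v$ be the group of integer vectors on its edges that satisfy its constraint. For an equality node or a terminal, the all-ones vector is a basis. For a junction, use the vectors with entry 1 on one edge other than the first, and the compensating entry $\pm1$ on the first.

Let $K>D$ be a large prime, chosen in Step 3. Give each basis vector $K$ new base coordinates, and take the sum of their indicators as its coefficient. This defines independent random vectors $g_v\in\Lambda_v$. Put $g_o=\theta_o$. For an edge $e$ from $v$ to $v'$, let

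$$
\Delta_e=g_v(e)-g_{v'}(e)=\langle c_e,\theta\rangle,
$$

and add a probe with direction $c_e/\|c_e\|$. The entries of $c_e$ lie in $\{0,\pm1\}$, and each base coordinate occurs in at most four of these vectors.

Every edge has an equality port as an endpoint. Hence $\|c_e\|^2$ is $K+1$ or one of $K,2K,\dots,DK$. Since $K$ is a prime exceeding $D$, none of these is a square, and $\|c_e\|$ is irrational.

*Step 3: a close instance.* We construct a random flow $f$ on $\mathcal N_J$ with $f(o)=1$. Start with Lemma 1(ii), choosing the indices $j$ independently and uniformly. In a dilution, choose one star for each node, independently and uniformly. Put each old edge value on the corresponding three-edge path between the chosen centers, and put zero elsewhere. In a triplication, copy each old edge value to all new edges belonging to it. Both steps preserve flows and terminal values. Values stay in $[-3,3]$, and no node ever has more than four nonzero edges.

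Call a node *active* if it has a nonzero edge. Take two independent copies $f,f'$ of the construction. Let $O_j$ count the nonterminal nodes of $\mathcal N_j$ that are active in both, and let $O_*$ count the terminals that are active in both.

A common active nonterminal node has common active descendants only if both flows choose the same star. It then has at most 5 after dilution and at most $5\cdot15=75$ after triplication. The ports of a common active terminal contribute at most $15+1$. Given the construction up to $\mathcal N_j$, the count $O_{j+1}$ is therefore stochastically at most

$$
75\,\mathrm{Binomial}(O_j,1/300)+16O_*.
$$

Let $0<\omega\le1/75$. Since $e^x-1\le2x$ on $[0,1]$, the conditional expectation of $e^{\omega O_{j+1}}$ is at most $\exp(\omega O_j/2+16\omega O_*)$. Iterating, and using $O_0\le2^J$, gives

$$
E\,e^{\omega(O_J+O_*)}\le e^\omega\,E\,e^{33\omega O_*}\le e^{166\omega}. \tag{8}
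$$

The last step uses (7): $O_*-1$ is a sum of independent Bernoulli variables with total mean at most 2. Fix $\omega$ so that $e^{166\omega}-1\le\eta^2$.

Consider one coefficient, given the $K$ base statistics of its group. It is a sum of independent Bernoulli variables and so is unimodal. Its total variation distance from its unit shift thus equals its largest atom. Its conditional variance tends to infinity in probability as $K\to\infty$, so the expectation of this distance tends to zero.

Let $\nu_v$ be the joint law of $g_v$ and the base statistics of $v$, and let $f_v$ be the restriction of $f$ to the edges at $v$. Adding $f_v$ to $g_v$ amounts to at most 12 unit shifts of coefficients. Choose $K$ so large that any such shift changes $\nu_v$ by at most $1-e^{-\omega}$ in total variation. Normalizing the minimum of $\nu_v$ and its shift by $-f_v$ gives a probability law $\nu_{v,f}$. Both $\nu_{v,f}$ and its shift by $f_v$ are at most $e^\omega\nu_v$. If $v$ is inactive, both equal $\nu_v$.

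Put $\nu=\prod_{v\ne o}\nu_v$. Let $\nu^0$ be the mixture over $f$ of $\prod_{v\ne o}\nu_{v,f}$, and let $\nu^1$ be the mixture of the shifted products. Expand $\int(d\nu^u/d\nu)^2d\nu$ as an expectation over $f,f'$. A node contributes a factor 1 unless it is active in both flows, and at most $e^\omega$ otherwise. By (8),

$$
\chi^2(\nu^u\,\|\,\nu)\le\eta^2,\qquad \mathrm{TV}(\nu^u,\nu)\le\eta/2\qquad(u=0,1).
$$

Adding $f_v$ to every $g_v$, including $g_o$, changes no $\Delta_e$ and raises $\theta_o$ by one. So the $\Delta_e$ and the base statistics other than $U_o$ have the same joint law under $(\theta_o=0,\nu^0)$ as under $(\theta_o=1,\nu^1)$. By (4), the readings are generated from the $\Delta_e$ with independent noise. Hence $\mathrm{TV}(P_0,P_1)\le\eta$.

*Step 4: errors in the readings.* As $s_2\to0$, the difference between $\|c_e\|Y_e$ and $\Delta_e-\|c_e\|\theta^*_e$ tends to zero in probability, uniformly. The norms $\|c_e\|$ take finitely many irrational values, so $\mathbb Z$ and $\mathbb Z-\|c_e\|$ are uniformly separated. Given $\varphi>0$, we can thus choose $s_2$ so that rounding yields estimates $\hat\Delta_e$ with error probabilities at most $\varphi/D$. The errors are independent given the base indicators, on which we now condition.

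Assign each edge to a nonterminal endpoint, its *owner*. Let $F$ be the set of owners of the edges with $\hat\Delta_e\ne\Delta_e$. Nodes belong to $F$ independently, with probabilities at most $\varphi$.

Any set $F$ of nonterminal nodes of $\mathcal N_J$ defines *faulty* nodes in the earlier networks. The members of $F$ are faulty, and we undo the operations in turn. When a triplication is undone, a nonterminal node is faulty if at least two of its three stars contain a fault. When a dilution is undone, it is faulty if any of its stars contains a fault. Number the undone rounds $1,\dots,J$, starting from $\mathcal N_J$. For a terminal $t$, let $j_t(F)$ be the last round in which one of its two ports is faulty, or 0 if there is none.

Faults remain independent at each stage, because different nodes have disjoint stars. A star has at most $D+1$ nodes. A bound $x$ on the fault probabilities therefore becomes at most $3(D+1)^4x^2$, both halfway through a round and at its end.

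Put $\Gamma=300^2$. For small $\varphi$, the fault probabilities after $j$ rounds are at most $\varphi(2\Gamma^2)^{-j}$, and $\mathrm{pr}\{j_t(F)=j\}\le2\varphi(2\Gamma^2)^{1-j}$ for $j\ge1$. It follows that

$$
\mathrm{pr}(\mathcal N_0\text{ has a fault})\le\varphi,\qquad \mathrm{pr}\{j_o(F)>0\}\le4\varphi,\qquad E\,\Gamma^{2j_t(F)}\le1+4\Gamma^2\varphi\le2 .
$$

Define $R(F)\in\mathbb R^n$ by

$$
R_i(F)=\sum_{l,j}2^l\,\Gamma^{\,j_{t_{ilj}}(F)}.
$$

Minkowski's inequality and (7) give $E\|R(F)\|^2\le288n^3d^2$.

Call a set $F$ *admissible* if $\mathcal N_0$ has no fault, $j_o(F)=0$ and $\|R(F)\|\le n^2d/(2DK)$. The true $F$ is inadmissible with probability at most $5\varphi+1152D^2K^2/n$. Choose $\varphi$ and $n_0$ so that this is at most $\eta/2$.

*Step 5: a far instance.* Search for an assignment $\theta'$ of the base indicators such that the set $F'$ of owners of the edges with $\langle c_e,\theta'\rangle\ne\hat\Delta_e$ is admissible. Report $\theta'_o$, or 0 if there is no such assignment. If $F$ is admissible, the true assignment qualifies. We show that every qualifying assignment then has $\theta'_o=\theta_o$.

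Let $g'_v$ be the node vectors of $\theta'$. Give each edge $e$ the value $g_v(e)-g'_v(e)$, where $v$ is the endpoint that does not own it. These values are at most $DK$ in absolute value, and the value at $o$ is $\theta_o-\theta'_o$. If a node lies outside $F\cup F'$, the two endpoints of each edge it owns give the same difference. Its constraint therefore holds.

We carry this assignment back to $\mathcal N_0$, keeping the constraint at every node that is faulty for neither $F$ nor $F'$.

To undo a triplication, choose for each node a star that contains no fault of either kind, or any star if none exists. A nonterminal node that is faulty for neither set has such a star, since each set affects at most one of the three. Give each old edge the value between the ports of the chosen stars. The constraint of that node is inherited from the chosen center.

To undo a dilution, give each old edge the sum of its port-to-port values. If no star of a node contains a fault, its constraint follows by adding the constraints of its centers.

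Each round multiplies the largest absolute value by at most $\Gamma$. A terminal keeps its value in any round in which its ports are faulty for neither set. By admissibility, the result is a flow $f$ on $\mathcal N_0$ with $f(o)=\theta_o-\theta'_o$ and

$$
|f(t)|\le DK\{\Gamma^{j_t(F)}+\Gamma^{j_t(F')}\}
$$

at every terminal $t$. The vector $y$ of Lemma 1(i) thus has

$$
\|y\|\le DK\{\|R(F)\|+\|R(F')\|\}\le n^2d.
$$

If $f(o)=\pm1$, then $z$ is within $n^2d$ of the lattice, which is impossible for a far instance. Hence $\theta'_o=\theta_o$. Both error probabilities of the test are at most $\eta/2$, so $\mathrm{TV}(P_0,P_1)\ge1-\eta$. □

*Proof of Proposition 1.* Write $\Sigma^{-1}=\kappa\sum_{l\ge0}(I-\kappa\Sigma)^l$. The $l$th power has bandwidth at most $lb$ and norm at most $(1-\kappa^2)^l$. If $u,v\in[-1,1]^m$ are supported on $\{1,\dots,j\}$ and $\{j+1,\dots,m\}$ respectively, then

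$$
|u^{\rm T}\Sigma^{-1}v|\le\kappa\sum_l lb(1-\kappa^2)^l\le b/\kappa^3.
$$

Let $\pi$ be the posterior of $\theta$, and put $\Theta=\exp(\mu^2b/\kappa^3)$. Exchanging the first $j$ coordinates of two configurations changes the product of their posterior probabilities by a factor at most $\Theta$.

Join each ordered pair of configurations by the path that updates coordinates from left to right. A pair whose path uses a given transition $\vartheta\to\vartheta'$ is determined by the configuration complementary to $\vartheta$ under the exchange. The same holds for $\vartheta'$. The total $\pi\otimes\pi$ weight of these pairs is therefore at most

$$
\Theta\min\{\pi(\vartheta),\pi(\vartheta')\}\le2m\Theta\,\pi(\vartheta)P(\vartheta,\vartheta'),
$$

where $P$ is the random-scan Gibbs kernel.

The canonical path bound [19] states that the inverse spectral gap is at most the maximal path length times the largest ratio of this weight to $\pi(\vartheta)P(\vartheta,\vartheta')$. Here that is at most $2m^2\Theta$. The kernel has nonnegative spectrum, and $\log(1/\min\pi)$ is bounded by a polynomial in $m$ and $\|x\|_\infty$. So a run of length $\Theta$ times such a polynomial is within $1/(2m)$ of $\pi$ in total variation. Averaging $O(m^2\log m)$ independent runs and applying Hoeffding's inequality completes the proof. □

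## REFERENCES

[1] Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **34** 157–177.

[2] Applebaum, B., Ishai, Y. and Kushilevitz, E. (2009). Cryptography with constant input locality. *Journal of Cryptology* **22** 429–469.

[3] Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *The Annals of Statistics* **36** 1726–1757.

[4] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B* **57** 289–300.

[5] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *The Annals of Statistics* **29** 1165–1188.

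[6] Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields* **131** 311–340.

[7] Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. In *Conference on Learning Theory*.

[8] Forney, G. D. (2001). Codes on graphs: Normal realizations. *IEEE Transactions on Information Theory* **47** 520–548.

[9] Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *The Annals of Statistics* **50** 880–903.

[10] Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

[11] Goldreich, O. and Goldwasser, S. (2000). On the limits of nonapproximability of lattice problems. *Journal of Computer and System Sciences* **60** 540–563.

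[12] Goldreich, O., Micciancio, D., Safra, S. and Seifert, J.-P. (1999). Approximating shortest lattice vectors is not harder than approximating closest lattice vectors. *Information Processing Letters* **71** 55–61.

[13] Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

[14] Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *Journal of the Royal Statistical Society, Series B* **83** 133–155.

[15] Kannan, R. (1987). Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research* **12** 415–440.

[16] Karmakar, R., Heller, R. and Rosset, S. (2022). Inference with approximate local false discovery rates. arXiv:2212.08856.

[17] Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In *Conference on Learning Theory*.

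[18] Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* **56** Article 34.

[19] Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing* **1** 351–370.

[20] Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association* **102** 901–912.

[21] Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. *Journal of the Royal Statistical Society, Series B* **71** 393–424.

[22] Verdú, S. (1989). Computational complexity of optimum multiuser detection. *Algorithmica* **4** 303–312.

[23] von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies* 43–98. Princeton University Press.

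[24] Xie, J., Cai, T. T., Maris, J. and Li, H. (2011). Optimal false discovery rate control for dependent data. *Statistics and Its Interface* **4** 417–430.

[25] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Conference on Learning Theory*. arXiv:1402.1918.
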